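# Bisection Search in Many Dimensions: Nonparametric Dynamic Pricing of Substitutes with Inventory Constraints

Claude

*Autonomous unpublished manuscript*

A firm sells scarce inventories of $n$ substitutable products over $\theta$ periods and does not know the demand function. Demand need not be differentiable, and it may be extremely steep in some directions. We give a bisection search that halves both the price intervals and the set of products. It clears the market to accuracy $\epsilon$ in $(n\log(1/\epsilon))^{O(\log n)}$ steps and tolerates observation errors proportional to the current imbalance. The resulting policy has regret $(n\log\theta)^{O(\log n)}$, whereas earlier nonparametric guarantees are of order at least $\sqrt\theta$. We also prove that, for fixed $n$, every policy has worst-case regret $\Omega((\log\theta)^{\lfloor\log_2 n\rfloor})$. The minimax regret is therefore $(\log\theta)^{\Theta(\log n)}$. Run without noise, the same search decides the reachability problem ARRIVAL in quasi-polynomial time.

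*Key words*: revenue management; nonparametric learning; bisection search; substitutes; curse of dimensionality.

## 1. Introduction.

A firm with scarce inventory should charge the prices at which its stock lasts exactly to the end of the season. With one product, it can look for this clearance price by bisection, since fast sales show that the price is too low. With several products that inference fails. A product may sell quickly only because its substitutes are overpriced.

Lei, Jasin and Sinha [16] developed bisection policies for one product and obtained a revenue loss of $O(\sqrt\theta)$, where $\theta$ is the size of the market. They closed with two questions about the multiproduct problem. How should one bisect in many dimensions, even without noise? And would doing so reduce the curse of dimensionality in the revenue loss?

We answer both questions for substitutable products whose inventories bind. This is the multiproduct form of the case in [16] where the clearance price is optimal. (When inventory is abundant, a loss of order $\sqrt\theta$ is already unavoidable for one product [3].)

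**The proposed heuristic.** Prices at which every product sells too fast, or every product sells too slowly, play the role of the two outcomes of a bisection step. To reach such prices from an arbitrary guess, we make excess demand and excess supply cancel. Raising prices spreads excess demand to further products, and lowering prices spreads excess supply. They cannot both cover more than half of the products without meeting. So it suffices to reprice at most half of the products at a time, and the recursion has depth $\log_2 n$.

Let $d=\lfloor\log_2 n\rfloor$. For fixed $n\ge2$, we show that the minimax revenue loss lies between constant multiples of
$$(\log\theta)^{d}\qquad\text{and}\qquad(\log\theta)^{3d+5}.$$
Thus bisection removes the dimension from the exponent of $\theta$. The dimension remains in the exponent of $\log\theta$, where it enters logarithmically, and no policy can remove it from there.

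**Related literature.** For Lipschitz demand, Besbes and Zeevi [2] obtain a loss of about $\theta^{(n+2)/(n+3)}$. Chen et al. [4] approach $\sqrt\theta$ for very smooth demand. The best bounds we know are $\tilde O(n^{3.5}\sqrt\theta)$ and $\tilde O(n^{3.25}\sqrt\theta)$, due to Miao and Wang [17, 18], who require a Lipschitz, uniformly invertible demand Jacobian. These papers allow slack constraints and do not assume substitutes, so their models and ours are not nested.

With known demand, re-solving loses $O(\log\theta)$ (Jasin [14]), which is tight (Wang and Wang [22]). We use Jasin's infrequent re-solving. Measuring a root search by its cumulative squared error goes back to Lai and Robbins [15].

Computing clearance prices for substitutes is a classical problem, and our Lemma 1 collects standard comparison principles for it (Rheinboldt [21], Berry et al. [1]). Polynomial-time methods use additional structure, such as homogeneity with Walras's law [5] or quasi-linear utility [19]. The bounds obtained through Tarski fixed points in [8, 13] raise $\log(1/\epsilon)$ to a power linear in $n$. Haslebacher et al. [12] solve a more general problem with polynomially many exact queries, but do not give an efficient way to compute the queries.

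We borrow three further ideas. Fearnley et al. [8] use points at which all coordinates want to move the same way as cuts. Parys [20] obtains a quasi-polynomial recursion for parity games from the fact that only one of two disjoint sets can be a majority. Etessami et al. [7] force nested searches in two dimensions with a hidden monotone path.

**Remainder of this paper.** Section 2 gives the model, and Section 3 gives the algorithms and results. Section 4 proves the upper bounds, and Section 5 concludes. The appendices prove the lower bound and the application to ARRIVAL.

## 2. Problem Formulation.

Throughout, $n\ge2$, $\theta\ge2$ and $d=\lfloor\log_2n\rfloor$. The letters $C,c$ denote positive absolute constants that may change from line to line. For a vector $v$ we write $v_W=\sum_{i\in W}v_i$. Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise.

### 2.1. Model setting.

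The firm has $\theta$ periods and an initial inventory vector $\theta x$. In period $t$ it posts prices $p_t$ in a box $\Omega\subseteq[0,1]^n$ and sells at most one unit. Given the past, the unit is of product $i$ with probability $\lambda_i(p_t)$. The function $\lambda$ is unknown. Let $L,\kappa\ge1$.

**Modeling Assumptions**

**A1 (Substitutes).** For $j\ne i$, $\lambda_j$ is nondecreasing in $p_i$. Total demand $\sum_j\lambda_j$ is nonincreasing in every price.

**A2 (Continuity).** $\|\lambda(p)-\lambda(q)\|_\infty\le L\|p-q\|_\infty^{1/2}$ for all $p,q\in\Omega$.

**A3 (Concave revenue).** $p\cdot\lambda(p)=r(\lambda(p))$, where $r$ is concave and has a $\kappa$-Lipschitz gradient on a convex set containing $\lambda(\Omega)$.

**A4 (Scarcity).** Every $y$ with $\|y-x\|_\infty\le1/\kappa$ belongs to $\lambda(\Omega)$, and $\mu:=\nabla r(x)$ lies in $[0,\kappa]^n$.

A1 holds whenever customers pick their favorite option and each product's appeal decreases in its own price. This allows income effects and unequal price sensitivities. A2 covers all Lipschitz demand functions, and our bounds depend on $L$ only through $\log L$. A4 implies $x_i\ge1/\kappa$ for every $i$.

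### 2.2. The stochastic and deterministic pricing problems.

In each period, a policy uses past observations either to post prices or to shut off all sales. As in [18], it must shut off once some product has less than one unit left. Let $J^\pi_\theta$ be the expected revenue of policy $\pi$, and let $J^D_\theta$ be the optimal revenue when sales are replaced by their means [9]. Define
$$\Gamma(p)=r(x)+\mu\cdot(\lambda(p)-x)-p\cdot\lambda(p).$$
By A3,
$$0\le\Gamma(p)\le\tfrac\kappa2\|\lambda(p)-x\|_2^2. \tag{1}$$

For a shut-off period, put $\Gamma=r(x)-\mu\cdot x$. This is also nonnegative. Indeed, for small $h>0$, Lemma 1(ii) below shows that prices selling $(1+h)x$ are lower than prices selling $x$, so $r((1+h)x)\le(1+h)r(x)$. It follows that $J^D_\theta=\theta r(x)$.

### 2.3. Performance metric.

The regret, or revenue loss, is $\mathcal R^\pi_\theta=J^D_\theta-J^\pi_\theta$. If $I_{\rm end}$ is the final inventory, summing the definition of $\Gamma$ gives
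$$\mathcal R^\pi_\theta=\mathbb E\sum_{t=1}^{\theta}\Gamma(p_t)+\mu\cdot\mathbb E I_{\rm end}. \tag{2}$$

## 3. Main Results.

### 3.1. Preliminary ideas.

Estimating demand at $p$ to accuracy $a$ takes about $a^{-2}$ periods. By (1), this costs about $\|\lambda(p)-x\|^2/a^2$. A good search must therefore make few measurements, and it may ask for high accuracy only where the imbalance is already small.

To avoid boundary cases, let $\Pi$ be the projection onto $\Omega$ and extend demand to $\mathbb R^n$ by
$$\Lambda(p)=\lambda(\Pi p)-(p-\Pi p).$$
The extension satisfies A1. To *measure at $p$ to accuracy $a$* means to obtain a vector within $a$ of $\Lambda(p)$ in the maximum norm. This only requires observing sales at $\Pi p$.

### 3.2. Recursive bisection search.

The search has four routines. They change only the prices in a set $S$ of size $m$, and the quantities $S,m,\sigma,\bar\sigma$ are local to each call of Search.

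**Search$(S,p,y,\epsilon)$.** This routine brings the demand for each $i\in S$ within $\epsilon$ of $y_i$.

*Step 1: Initialization.* Set $\sigma=\bar\sigma=4+2\max_{i\in S}|y_i|$. Put $\ell_i=-\sigma$ and $u_i=\sigma$ on $S$, and $\ell=u=p$ off $S$.

*Step 2: Tightening the bracket.* While $3\sigma/2>\epsilon$, halve $\sigma$ and then replace the pair $(\ell,u)$ by
$$\big(\mathrm{Bisect}(\ell,u,y+\sigma\mathbf 1),\ \mathrm{Bisect}(\ell,u,y-\sigma\mathbf 1)\big).$$

*Step 3: Output.* Return $\ell$.

**Bisect$(\ell^0,u^0,y')$.** Let $E(p)=(\Lambda_i(p)-y_i')_{i\in S}$ be the excess demand, and let $\hat E$ be its measured value. Set $\tau_*=\sigma/(24m)$ and $(\ell,u)=(\ell^0,u^0)$. Repeat:

a. Let $z=(\ell+u)/2$ and $p=\mathrm{Balance}(z)$.

b. Measure at $p$ to accuracy $\sigma/8$. If $\|\hat E\|_\infty\le3\sigma/8$, return $p$.

c. If $p$ is labeled *low*, set $\ell=\ell\vee p$. If it is labeled *high*, set $u=u\wedge p$.

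**Balance$(z)$.** Set $p=z$ and $\tau=\bar\sigma$. Repeat the following round:

a. Run Raise$(\tau)$. If it fails, run Lower$(\tau)$. Keep all price changes in either case.

b. If $\tau=\tau_*$ and one of the two succeeded, return $p$. Label it *high* if Raise succeeded and *low* if Lower succeeded.

c. Set $\tau=\max\{\tau_*,(1-\frac1{4m})\tau\}$.

**Raise$(\tau)$.** Set $\delta=\tau/(10m)$ and $W=\emptyset$. Repeat:

a. Measure at $p$ to accuracy $\delta$. If no $i\in S\setminus W$ has $\hat E_i>\tau$, stop and *succeed*.

b. Add one such $i$ to $W$. If $|W|>m/2$, stop and *fail*.

c. Set $p=\mathrm{Search}\big(W,\ p,\ y'+(\tau-3|W|\delta)\mathbf 1,\ \delta\big)$.

**Lower$(\tau)$** is the mirror image of Raise. It uses the test $\hat E_i<-\tau$ and the target $y'-(\tau-3|W|\delta)\mathbf 1$.

When $m=1$ there are no recursive calls, and Bisect is ordinary bisection.

**Theorem 1.** *Let $\lambda:\Omega\to[0,1]^n$ satisfy A1–A2, let $y\in\lambda(\Omega)$, and let $0<\epsilon\le1$. Put $b=\log(2L/\epsilon)+\log^2n$. Run Search on all $n$ products, and suppose that every measurement has its requested accuracy.*

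*(i) The search returns $p$ with $\|\lambda(\Pi p)-y\|_1\le2n\epsilon$. It uses at most $(Cnb)^{3d+3}$ measurements and $n(Cnb)^{3d+3}$ arithmetic operations.*

*(ii) Whenever it measures at a point $p$ to accuracy $a$,*
$$\|\lambda(\Pi p)-y\|_1\le2(4000n^3)^{d+1}a.$$

Part (i) is the deterministic result. Part (ii) is what makes the search affordable under noise, because its factor depends on neither $L$ nor $\epsilon$.

Part (i) also applies outside pricing. In ARRIVAL [6], each vertex of a directed graph has two outgoing edges, which a train uses alternately. One must decide whether the train reaches a given destination. The best earlier running time known to us is $2^{O(\sqrt n\log n)}$ for $n$ vertices [10].

**Corollary 1.** *ARRIVAL can be decided deterministically in time $n^{O(\log n)}$.*

### 3.3. The pricing heuristic.

**Recursive Bisection Pricing (RBP).** Start an epoch with $s\ge2$ periods and inventory $I$ remaining. The epoch lasts $\lfloor s/2\rfloor$ periods.

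*Step 1: Re-solving.* Set $y=I/s$.

*Step 2: Searching.* Run Search on all products with target $y$ and $\epsilon=\theta^{-1/2}$. To measure at $p$ to accuracy $a$, post $\Pi p$ for $\lceil2a^{-2}\log(n\theta)\rceil$ periods and subtract $p-\Pi p$ from the average sales. Abandon the search if the epoch ends.

*Step 3: Selling.* If the search returns $p$, post $\Pi p$ for the rest of the epoch.

The policy shuts off at a stock-out and in the last period. It needs no knowledge of $L$, $\kappa$ or $r$.

**Theorem 2.** *Under A1–A4,*
$$\mathcal R^{RBP}_\theta\le\kappa^3\big(Cn^4\log(L\theta)\big)^{3d+5}.$$

For example, suppose $\kappa$ is polynomial in $n$ and $L$ is polynomial in $\theta$. Then the loss is $\theta^{o(1)}$ whenever $\log n=o(\sqrt{\log\theta})$.

### 3.4. A lower bound.

The growing exponent in Theorem 2 is unavoidable.

**Theorem 3.** *Suppose $\log\theta\ge C_0d^2$, where $C_0$ is a sufficiently large absolute constant. There are a price box $\Omega$, an inventory rate $x$ and a strongly concave revenue function $r$ with the following property. For every policy $\pi$, even one that knows $r$, some demand function satisfying A1–A4 with $L=C$ and $\kappa=Cn$ has*
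$$\mathcal R^\pi_\theta\ge\left(\frac{c\log\theta}{d^2}\right)^{d}.$$

For large $\theta$, Theorems 2 and 3 give a minimax regret of $(\log\theta)^{\Theta(\log n)}$ on this class, uniformly over $2\le n\le\log\theta$.

**Remark 1.** The growing exponent is a cost of learning. When $\lambda$ is known, the proof of Theorem 2 applies with $Q=2\log(n\theta)$ and gives $O(\log^2\theta)$ for every fixed $n$. The hard instances contain very close substitutes, with slopes as large as a power of $\theta$. Theorem 3 makes no claim about classes with uniformly well-conditioned demand.

## 4. Proof of Results.

### 4.1. Outline of the Proofs and Key Lemmas.

**1. Comparing price vectors.**

**Lemma 1.** *(i) If $p\ge q$ on $W$ and $p\le q$ off $W$, then $\Lambda_W(p)\le\Lambda_W(q)$.*

*(ii) If $p=q$ off $S$ and $\Lambda_i(p)<\Lambda_i(q)$ for all $i\in S$, then $p_i>q_i$ for all $i\in S$.*

*(iii) If $p=q$ off $S$, then $\|\Lambda(p)-\Lambda(q)\|_1\le2\sum_{i\in S}|\Lambda_i(p)-\Lambda_i(q)|$.*

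*(iv) $\Lambda(p\vee q)\ge\Lambda(p)\wedge\Lambda(q)$ and $\Lambda(p\wedge q)\le\Lambda(p)\vee\Lambda(q)$.*

*(v) If $y\in\lambda(\Omega)$, then $\|\lambda(\Pi p)-y\|_1\le2\|\Lambda(p)-y\|_1$.*

The next two lemmas concern one call of Bisect, and all price vectors in them agree off $S$. We assume that measurements are accurate and that searches on smaller sets meet their requested accuracy. We also assume that, on $S$,
$$0\le E(\ell^0)\le4\sigma,\qquad-4\sigma\le E(u^0)\le0,\qquad-\bar\sigma\le\ell^0\le u^0\le\bar\sigma. \tag{3}$$

**2. Cancelling excess demand against excess supply.**

**Lemma 2.** *Run Balance$(z)$ with $z\in[\ell^0,u^0]$, and let $p$ denote its current point.*

*(i) If $q\le z$ and $E(q)\ge0$, then always $p\ge q$. If $q\ge z$ and $E(q)\le0$, then always $p\le q$. In particular, $p\in[\ell^0,u^0]$.*

*(ii) Throughout a round with threshold $\tau$, we have $\|E(p)\|_1\le100m^2\tau$.*

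*(iii) There are at most $Cm\log(\bar\sigma/\tau_*)$ rounds. A low output has $E(p)\ge-2\tau_*$, and a high output has $E(p)\le2\tau_*$.*

**3. Halving a price interval.** Put $\eta=2\tau_*$ and $\omega=\min\{1,\eta^2/(L+1)^2\}$. By A2, changing each price by at most $\omega$ changes each $E_i$ by at most $\eta$.

**Lemma 3.** *Bisect stops within $Cm\log(\bar\sigma/\omega)$ iterations. Its output lies in $[\ell^0,u^0]$ and satisfies $\|E(p)\|_\infty\le\sigma/2$.*

We will also use the following bound, which holds because $\Lambda_i(p)+p_i\in[0,2]$:
$$|\Lambda_i(p)-y_i+p_i|\le\bar\sigma/2\qquad(i\in S). \tag{4}$$

### 4.2. Proof of Lemma 1.

(i) Move from $q$ to $p$ by first raising the prices in $W$. Total demand does not increase and demand outside $W$ does not decrease, so $\Lambda_W$ does not increase. Then lower the prices outside $W$. This does not increase $\Lambda_i$ for any $i\in W$.

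(ii) Let $W=\{i\in S:p_i\le q_i\}$. Part (i) gives $\Lambda_W(q)\le\Lambda_W(p)$, so $W$ must be empty.

(iii) Put $v=\Lambda(p)-\Lambda(q)$. Applying (i) to $W=\{i:p_i>q_i\}\cup\{j\notin S:v_j>0\}$ gives
$$\sum_{j\notin S}v_j^+\le\sum_{i:p_i>q_i}|v_i|.$$
Symmetrically, $\sum_{j\notin S}v_j^-\le\sum_{i:p_i<q_i}|v_i|$. Hence $\sum_{j\notin S}|v_j|\le\sum_{i\in S}|v_i|$.

(iv) The vector $p\vee q$ dominates both $p$ and $q$, and it agrees with one of them in coordinate $i$. So its demand for product $i$ is at least the demand at that one. The second claim is symmetric.

(v) Let $y=\lambda(q)$ and $W=\{i:p_i>q_i\}$. Part (i) gives $\lambda_W(\Pi p)\le y_W$. Since $p\ge\Pi p$ on $W$,
$$\sum_{i\in W}|p_i-(\Pi p)_i|=\lambda_W(\Pi p)-\Lambda_W(p)\le y_W-\Lambda_W(p).$$
Adding the mirror inequality for $\{i:p_i<q_i\}$ gives $\|p-\Pi p\|_1\le\|\Lambda(p)-y\|_1$. The triangle inequality finishes the proof. $\square$

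### 4.3. Proof of Lemma 2.

**Step 1: The effect of Raise.** Just before its $k$th recursive call, every $i\in W$ has $E_i\ge\tau-3k\delta+2\delta$. For the new member this follows from the test, and for the others it follows from the previous call. After the call, $|E_i-(\tau-3k\delta)|\le\delta$ on $W$. So every demand in $W$ has strictly fallen, and by Lemma 1(ii) every price in $W$ has risen.

Since $k\le m/2$, we have $(3k+1)\delta\le\tau/4$. Raise therefore has three properties:

- It only raises prices.
- Every product has $E_i\ge\tau/2$ from the time it joins $W$ until Raise stops.
- If it succeeds, then $E_i\le\tau+\delta\le3\tau/2$ for all $i\in S$.

Lower has the mirror properties.

**Step 2: Proof of (i).** Suppose that $p\ge q$ and $E(q)\ge0$. A move of Raise preserves $p\ge q$. Suppose a move of Lower leads to $p'$, and let $V=\{i:p_i'<q_i\}$. Then $V\subseteq W$, so $E_i(p')<0$ on $V$. But Lemma 1(i) gives $E_V(p')\ge E_V(q)\ge0$, so $V$ is empty. The other claim is symmetric.

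**Step 3: Cancellation.** Let $P=\sum_{i\in S}E_i^+$ and $N=\sum_{i\in S}E_i^-$.

In a move of Lower, the products in $W$ have negative excess before and after, and the excess of any other product cannot increase. So no $E_i^+$ increases. By Lemma 1(i), $P-N=E_S$ does not decrease. Hence $N$ falls by at least as much as $P$ does. The mirror statements hold for Raise. In particular, neither $P$ nor $N$ ever increases.

Suppose that Raise and Lower both fail in a round. Each of their final sets has more than $m/2$ elements, so the sets share a product $i$. This product has $E_i\ge\tau/2$ when Lower starts and $E_i<0$ when it stops. Thus $P$ falls by at least $\tau/2$, and so does $N$.

**Step 4: Proof of (ii) and (iii).** We claim that $\min\{P,N\}\le2m\tau$ at the start of every round. Initially, (4) gives $|E_i(z)|\le\bar\sigma+\bar\sigma/2+\sigma\le2\bar\sigma$, so the claim holds.

After a success, $\min\{P,N\}\le3m\tau/2$. After two failures, it is at most $2m\tau-\tau/2$. Both bounds are at most $2m(1-\frac1{4m})\tau$, which proves the claim.

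Since $p\in[\ell^0,u^0]$, Lemma 1(i) and (3) give $|P-N|\le4m\sigma=96m^2\tau_*$. Therefore
$$\|E(p)\|_1=2\min\{P,N\}+|P-N|\le100m^2\tau.$$

The threshold reaches $\tau_*$ within $\lceil4m\log(\bar\sigma/\tau_*)\rceil$ rounds. After that, Step 3 allows at most $4m$ rounds with two failures. The bounds on the output follow from Step 1. $\square$

### 4.4. Proof of Lemma 3.

The test in Bisect guarantees the accuracy of the output, and Lemma 2(i) keeps $\ell,u,z,p$ in $[\ell^0,u^0]$. It remains to count iterations.

By Lemmas 1(iv) and 2(iii), we always have $E(\ell)\ge-\eta$ and $E(u)\le\eta$. The widths $u_i-\ell_i$ never increase. They may become negative, which does no harm.

Suppose that $p$ is labeled low and is not returned. Then $\|E(p)\|_\infty>\sigma/4=3m\eta$, while $E(p)\ge-\eta$. Hence $E_S(p)>2m\eta$.

Let $q$ maximize $\sum_{i\in S}q_i$ over the nonempty compact set $\{q\in[\ell^0,z]:E(q)\ge0\}$. Then
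$$E_i(q)>0\quad\Longrightarrow\quad q_i=z_i, \tag{5}$$
because otherwise continuity and A1 would allow us to raise $q_i$. By Lemma 2(i), $q\le p$, and so
$$E_S(q)\ge E_S(p)>2m\eta.$$

Let $Y=\{i\in S:q_i\ge u_i-\omega\}$, and let $u'$ be $u$ with every price in $S$ reduced by $\omega$. Lemma 1(i) gives
$$E_Y(q)\le E_Y(u')\le2m\eta.$$
So some $i\in S\setminus Y$ has $E_i(q)>0$. For this product, (5) yields
$$p_i\ge q_i=z_i\qquad\text{and}\qquad u_i-\ell_i=2(u_i-z_i)>2\omega.$$

The update $\ell\vee p$ therefore at least halves a width that exceeded $2\omega$. The case of a high label is symmetric. Each width starts at no more than $2\bar\sigma$, so this happens at most $m\lceil\log_2(\bar\sigma/\omega)\rceil$ times. $\square$

### 4.5. Proof of Theorem 1.

**Step 1: Correctness.** We use induction on $|S|$, for arbitrary targets. We claim that before and after each iteration of Search, on $S$,
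$$\tfrac12\sigma\le\Lambda(\ell)-y\le\tfrac32\sigma,\qquad\tfrac12\sigma\le y-\Lambda(u)\le\tfrac32\sigma,\qquad-\bar\sigma\le\ell\le u\le\bar\sigma.$$

This holds initially by (4). After $\sigma$ is halved, it implies (3) for both targets $y\pm\sigma\mathbf 1$. Lemma 3 then restores the claim, with $\ell\le u$ supplied by Lemma 1(ii).

On termination, $|\Lambda_i(\ell)-y_i|\le\epsilon$ on $S$. For the outermost call, Lemma 1(v) gives the accuracy stated in part (i).

**Step 2: Counting.** Every call of Bisect has $\sigma>\epsilon/3$. So a recursive call has accuracy parameter at least $\epsilon/(720m^2)$. Its target differs from $y$ by at most $3\bar\sigma/2$, so its value of $\bar\sigma$ is at most four times its parent's.

There are at most $d+1$ levels of recursion. Hence at every level $\bar\sigma\le6n^2$, and the logarithms in Lemmas 2 and 3 are at most $Cb$.

A call of Search invokes Bisect at most $Cb$ times. Each of these invokes Balance at most $Cnb$ times. Each call of Balance has at most $Cnb$ rounds, with at most $Cn$ measurements and recursive calls per round. The product is $Cn^3b^3$ per level, which proves part (i).

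**Step 3: Relative accuracy.** Write $\|v\|_S=\sum_{i\in S}|v_i|$ and $G=4000n^3$. We prove the following by induction on $k$. If $|S|<2^k$, then every measurement within Search$(S,\cdot,y,\epsilon)$, including nested ones, satisfies
$$\|\Lambda(p')-y\|_S+\epsilon\le G^ka, \tag{6}$$
where $p'$ is the point measured and $a$ is the requested accuracy.

At the current point $p$ of a round with threshold $\tau$, Lemma 2(ii) gives
$$\|\Lambda(p)-y\|_S+\epsilon\le100m^2\tau+m\sigma+3\sigma\le196m^2\tau=1960m^3\delta. \tag{7}$$
This covers the measurements made directly by Raise and Lower. It also covers the measurement in Bisect, since $\sigma/8$ exceeds the value of $\delta$ in the last round.

Now consider a measurement inside a recursive call made from $p$, with set $W$ and target $y''$. By induction,
$$\|\Lambda(p')-y''\|_W+\delta\le G^{k-1}a.$$
By Step 1 of Section 4.3, $y''_i$ lies between $y'_i$ and $\Lambda_i(p)$ for $i\in W$. So $\|\Lambda(p)-y''\|_W\le\|E(p)\|_1\le1000m^3\delta$. Lemma 1(iii) and (7) now give
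$$\|\Lambda(p')-y\|_S+\epsilon\le3960m^3\delta+2\|\Lambda(p')-y''\|_W\le G^ka.$$
This proves (6). Taking $k=d+1$ and applying Lemma 1(v) proves part (ii). $\square$

### 4.6. Bounding the Revenue Loss of RBP.

We now prove Theorem 2. Take $b$ as in Theorem 1 with $\epsilon=\theta^{-1/2}$, and set
$$Q=(Cn^3b)^{3d+3}\log(n\theta)$$
with $C$ large. Let $s_k$, $t_k$ and $y_k$ be the remaining time, length and target of epoch $k$.

We first let the policy continue through stock-outs. Step 2 shows that none occurs in the periods we analyze.

**Step 1: The good event.** Consider the event that both of the following hold:

- Every completed measurement is accurate.
- In every epoch $k$, the sales of each product $i$ differ from $\sum_t\lambda_i(p_t)$ by at most $\sqrt{Qt_k}$.

By the Hoeffding–Azuma inequality and a union bound, this event fails with probability at most $4(n\theta)^{-3}\le1/\theta$. Assume that it holds.

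Suppose $y_k\in\lambda(\Omega)$. Theorem 1 also applies to an unfinished search, since we may imagine completing it with exact answers. By part (ii), each measurement contributes at most $4+8G^{2d+2}\log(n\theta)$ to the sum of $\|\lambda(p_t)-y_k\|_1^2$. The selling step contributes at most $4n^2$. Part (i) then gives
$$\sum_{t\text{ in epoch }k}\|\lambda(p_t)-y_k\|_1^2\le Q. \tag{8}$$

**Step 2: Inventory.** By (8) and the Cauchy–Schwarz inequality, sales in epoch $k$ differ from $t_ky_k$ by at most $2\sqrt{Qt_k}$ in each coordinate. Since $t_k\le s_{k+1}$,
$$\|y_{k+1}-y_k\|_\infty\le2\sqrt{Q/s_{k+1}}.$$
We have $y_1=x$ and $s_{k+1}\le2s_k/3$. So, as long as the earlier targets lie in $\lambda(\Omega)$,
$$\|y_k-x\|_\infty\le11\sqrt{Q/s_k}. \tag{9}$$

Let $K$ be the last index with $s_K\ge500\kappa^2Q$. If there is none, the bound $\mathcal R_\theta^{RBP}\le\theta$ suffices. Otherwise $s_K\le1000\kappa^2Q$.

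For $k\le K$, the right side of (9) is at most $1/(2\kappa)$. By A4 and induction, $y_k\in\lambda(\Omega)$ for all these $k$. At the start of epoch $K$, each product still has at least $s_K/(2\kappa)\ge1$ units. So no stock-out has occurred by then.

**Step 3: Revenue.** By (1), (8) and (9), each epoch before $K$ contributes at most $\kappa Q+121\kappa nQ$ to $\sum_t\Gamma(p_t)$. We always have $\Gamma\le2\kappa$, and $\|I_{\rm end}\|_1\le s_K\|y_K\|_1\le s_K$. So the remaining periods and the final inventory contribute at most $3\kappa s_K$ to (2). The complement of the good event contributes at most $3\kappa$.

Thus $\mathcal R^{RBP}_\theta\le C\kappa^3nQ\log\theta$. Since $b\le Cn\log(L\theta)$, Theorem 2 follows. $\square$

## 5. Conclusion and Future Work.

Substitutability is enough to make bisection work in many dimensions. For scarce inventories, the resulting policy has regret $(\log\theta)^{O(\log n)}$, and the exponent has the best possible order.

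Three questions remain. First, the leading coefficient of $\log_2n$ in the optimal exponent is determined only up to a factor of three, and our constants are far too large for practice. Second, we have not treated networks in which some constraints are slack. Third, Theorem 3 concerns the cost of noisy observations, so it leaves open whether the noiseless problem can be solved in polynomial time.

## Appendix A: Proof of Theorem 3.

We arrange $2^d$ of the products as the leaves of a complete binary tree. Each internal node hides a search problem. Its signal is so weak that the firm cannot afford to observe it until the problems below are solved. Each new comparison then forces one of the two subtrees to be solved again.

Set
$$B=\lfloor\theta^{1/(100d^2)}\rfloor,\quad M=B^d,\quad\Delta_k=B^k\theta^{-7/10},\quad w_k=M^{-2(k-1)}\theta^{-2/5},\quad T_k=\lceil M^2/w_k^2\rceil.$$
By taking $C_0$ large, we may assume that $B$ and $M/n$ exceed any given constant and that $n^3\theta^{-1/20}$ is below any given constant. We also have $MT_d\le2\theta^{0.84}<\theta/2$, $\Delta_d\le w_1$ and $10\Delta_dw_1\le1/\theta$.

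### A.1. The Hard Instances.

For $1\le k\le d$, divide each interval $[h\Delta_k,(h+1)\Delta_k)$, $h\in\mathbb Z$, into $B$ equal pieces. Choose one piece as its *ramp*. The associated *staircase* equals $h$ before the ramp, equals $h+1$ after it, and is linear on it.

The ramps repeat with period $\Delta_d$. Within one period they are chosen independently and uniformly. A *$k$-cell* is an interval $[h\Delta_k,(h+1)\Delta_k)$ taken modulo $\Delta_d$. For each $0\le k\le d$ there are at most $M$ such cells.

Let $v$ be a node at height $k\ge1$. Let $i=i(v)$ be its leftmost leaf, and let $j=j(v)$ be the leftmost leaf of its right child. Give $v$ two independent staircases $\Psi_v,\Psi_v'$ at scale $k$, independently of all other nodes. Define
$$f_v(p)=w_k\,\mathrm{clip}\big(\Psi'_v(p_j)-\Psi_v(p_i)-\tfrac12\big),$$
where clip is the projection onto $[-\frac12,\frac12]$.

Call $v$ *aligned* at $p$ if $|f_v(p)|<w_k/2$. Two facts follow from the definition.

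**(F1)** Suppose $v$ is aligned and $p_i$ lies in interval $h$. Then $p_i$ lies on ramp $h$ of $\Psi_v$, or $p_j$ lies on ramp $h$ or $h+1$ of $\Psi_v'$.

**(F2)** Where $|p_j-p_i|>2\Delta_k$, the function $f_v$ is locally constant and has the sign of $p_j-p_i$.

Let $\Omega=[0.499,0.501]^n$ and $x=\mathbf 1/(4n)$. Write $\bar p$ for the average price and $e_i$ for the unit vectors. Define
$$\phi=\sum_vf_v\,(e_{i(v)}-e_{j(v)}),\qquad g=\phi-\frac{10}n(p-\bar p\mathbf 1),\qquad\alpha=\frac{\mathbf 1}n+g,$$
$$s=\tfrac34-p\cdot\alpha-\|g\|_2^2,\qquad\lambda(p)=s\alpha.$$
Here $\alpha$ is the vector of market shares and $s$ is total demand. We have $\sum_i g_i=0$, $|g_i|\le0.03/n$ and $0.24\le s\le0.26$.

**Verifying A1.** Wherever the derivatives exist,
$$\partial_ls=-\alpha_l+\frac{10}n(p_l-\bar p+2g_l)-\sum_v\big(p_{i(v)}-p_{j(v)}+2g_{i(v)}-2g_{j(v)}\big)\partial_lf_v.$$
The second term has absolute value at most $0.32/n$. If $\partial_lf_v\ne0$, then (F2) bounds the corresponding bracket by $Cnw_1$. Also $|\partial_lf_v|\le w_1/\Delta_0$. So the last sum has absolute value at most $Cn^2\theta^{-1/10}\le0.1/n$.

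Hence $-1.5/n\le\partial_ls\le-0.5/n$. For $l'\ne l$ we have $\partial_l\phi_{l'}\ge0$, and therefore
$$\partial_l\lambda_{l'}=\alpha_{l'}\partial_ls+s\,\partial_lg_{l'}\ge\frac{-1.55+2.4}{n^2}>0.$$
All these functions are Lipschitz, so A1 follows.

**Verifying A2.** We have
$$|f_v(p)-f_v(q)|\le w_1\min\{1,\,2\|p-q\|_\infty/\Delta_0\}\le2\theta^{-1/20}\|p-q\|_\infty^{1/2}.$$
So $\|g(p)-g(q)\|_1\le C\|p-q\|_\infty^{1/2}$, which gives A2 with $L=C$.

**Verifying A3.** Writing $s=\sum_iy_i$, the revenue function is
$$r(y)=\tfrac34s-s^2-\|y-s\mathbf 1/n\|_2^2/s.$$
It does not depend on the ramps. Its second derivative in direction $\zeta$ is
$$-2(\mathbf 1\cdot\zeta)^2-\tfrac2s\big\|\zeta-(\mathbf 1\cdot\zeta)y/s\big\|_2^2.$$
On $\{y\ge0:\frac15\le s\le1\}$, this lies between $-Cn\|\zeta\|_2^2$ and $-\|\zeta\|_2^2$.

**Verifying A4.** We have $\mu=\mathbf 1/4$. Suppose $\|y-x\|_\infty\le1/(2000n)$. Then demand exceeds $y$ at the lowest corner of $\Omega$ and is below $y$ at the highest corner.

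Maximize $\sum_iq_i$ over $q\in\Omega$ subject to $\lambda(q)\ge y$. By A1, no coordinate of the maximizer is at its upper limit. The argument for (5) then gives $\lambda(q)=y$.

### A.2. Loss and Information.

Fix a policy, and let $R$ be its regret averaged over the ramps. If $R>M$ we are done, so assume $R\le M$. Direct calculation gives
$$\Gamma(p)=(s-\tfrac14)^2+s\|g\|_2^2,$$
and $\Gamma=1/16$ in a shut-off period.

The pairs $\{i(v),j(v)\}$ form a tree on the leaves, so $|f_v|\le\|\phi\|_1$. By (F2),
$$\phi\cdot\tfrac{10}n(p-\bar p\mathbf 1)\le10\Delta_dw_1\le1/\theta.$$
Hence $\|g\|_2^2\ge\|\phi\|_2^2-2/\theta$, and so $f_v^2\le n(5\Gamma+2/\theta)$. By (2), summing over the periods in which prices are posted,
$$\mathbb E\sum_tf_v(p_t)^2\le n(5R+2). \tag{10}$$

Let $v$ have height $k$. Call a $k$-cell *heavy* for $v$ if it contains $p_{i(v)}$ in more than $T_k$ periods. Let $Z_v$ be the number of heavy cells.

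By Markov's inequality, prices are posted in at least half the periods with probability at least $1-32R/\theta\ge1/2$. In that case some cell is heavy. Thus
$$\mathbb EZ_v\ge\tfrac12. \tag{11}$$

Let $\mathcal I_v$ be the mutual information between the ramps of $v$ and the history of prices and sales, conditional on all other ramps.

**Lemma 4.** $\mathcal I_v\ge\frac14(\log B)\,\mathbb EZ_v$.

*Proof.* Call a heavy cell *bad* if $v$ is unaligned in at least half of that cell's periods. Each bad cell contributes at least $M^2/8$ to the sum in (10). So the expected number of bad cells is at most $56n/M\le1/8\le\mathbb EZ_v/4$.

For each heavy cell, list the $(k-1)$-cells that contain $p_{i(v)}$ in at least one sixth of its periods. These are guesses for ramps of $\Psi_v$. Do the same with $p_{j(v)}$ and $\Psi'_v$. The combined list $\mathcal C$ is determined by the history, and $|\mathcal C|\le12Z_v$.

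Let $H$ be the number of distinct correct guesses. By (F1), every heavy cell that is not bad produces a correct guess among its three associated ramps. Each ramp is associated with at most two cells. Hence $\mathbb EH\ge\frac38\mathbb EZ_v$.

Now fix the list and draw the ramps of $v$ afresh. A ramp with $l$ guesses is guessed with probability $l/B$, and $1+(B-1)l/B\le e^l$. So under this independent draw, $B^He^{-|\mathcal C|}$ has mean at most one.

The Donsker–Varadhan inequality states that $\mathbb E_{\mathsf P}X\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^X$. Apply it to the true law and the independent draw, with $X=H\log B-|\mathcal C|$. This gives
$$\mathcal I_v\ge\big(\tfrac38\log B-12\big)\mathbb EZ_v\ge\tfrac14(\log B)\,\mathbb EZ_v.\qquad\square$$

**Lemma 5.** *Every internal node satisfies $\mathcal I_v\le Cn^2(R+1)$. If $v$ has height at least two and children $v',v''$, then also $\mathcal I_v\le2\,\mathbb E(Z_{v'}+Z_{v''})$.*

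*Proof.* Replacing $f_v$ by zero changes two market shares by $|f_v|$ and changes $s$ by at most $C|f_v|$. Every outcome has probability at least $c/n$. So the divergence between the two laws of one sale is at most $Cnf_v^2$.

The second law does not depend on the ramps of $v$. One sale therefore contributes at most $Cn\,\mathbb Ef_v(p_t)^2$ to the mutual information. The choice of price contributes nothing given the past. The chain rule and (10) prove the first claim.

For the second claim, note that $i(v')=i(v)$ and $i(v'')=j(v)$. We enlarge the history as follows. When a cell becomes heavy for $v'$, and before that period's sale, reveal whether it lies before, on, or after the ramp of $\Psi_v$ in its interval. Do the same for $v''$ and $\Psi'_v$. These messages contribute at most $(\log3)\,\mathbb E(Z_{v'}+Z_{v''})$.

If both prices lie in revealed cells, then $f_v$ is known and the sale contributes nothing. There are at most $2MT_{k-1}$ other periods with posted prices. Together they contribute at most
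$$CnMT_{k-1}w_k^2\le Cn/M\le\tfrac12.$$
By (11), $\mathbb E(Z_{v'}+Z_{v''})\ge1$, and the claim follows. $\square$

### A.3. Completing the Proof.

By Lemmas 4 and 5, every node $v$ of height at least two has a child whose expected number of heavy cells is at least $\frac1{16}(\log B)\,\mathbb EZ_v$. Start at the root with (11) and follow such children down to a node $v$ of height one. Applying both lemmas once more gives
$$\left(\frac{\log B}{16}\right)^d\le\mathcal I_v\le Cn^2(R+1).$$
We have $n^2\le4^{d+1}$ and $\log B\ge\log\theta/(200d^2)$. For $C_0$ large, it follows that $R\ge(c\log\theta/d^2)^d$. Some choice of ramps has regret at least this average. $\square$

## Appendix B: Proof of Corollary 1.

We use a continuous encoding of ARRIVAL, as in Haslebacher [11].

Make the destination a terminal, and merge all vertices that have no path to it into a second terminal. Let $n$ count the other vertices. We may assume that $n\ge2$ and that the origin $o$ is among them.

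If one edge leaving a vertex is used $h$ times, the vertex is visited at most $2h+1$ times. By induction on the distance to the destination, each vertex is visited at most $U=2^{n+1}$ times. So the train reaches a terminal.

Let $h_0$ and $h_1$ interpolate $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$ linearly between integers. Both are nondecreasing, and $h_0(t)+h_1(t)=t$. Let $s_0(u)$ and $s_1(u)$ be the successors of $u$, in their order of use. For $p\in[0,1]^n$ and nonterminal $v$, define the net inflow
$$F_v(p)=\mathbf 1\{v=o\}+\sum_{(u,j):\,s_j(u)=v}h_j(Up_u)-Up_v.$$
The true visit counts divided by $U$ form a zero $p^*$ of $F$.

The function $\lambda=\frac12\mathbf 1+F/(4nU)$ takes values in $[0,1]^n$ and satisfies A1–A2 with $L=1$. Apply Theorem 1 with exact measurements, $y=\frac12\mathbf 1$ and $\epsilon=1/(40n^2U)$. It finds $p\in[0,1]^n$ with $\|F(p)\|_1\le1/5$. Here $b=O(n)$, and all numbers are rationals of polynomial length. So the running time is $n^{O(\log n)}$.

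Finally, treat the destination as one more product whose price never changes and whose demand is its inflow. The enlarged system satisfies A1, which is all that the proof of Lemma 1(iii) uses. So the destination's inflow at $p$ is within $2/5$ of its inflow at $p^*$. The latter is $1$ if the train arrives and $0$ otherwise, and rounding decides the instance. $\square$
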